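# Lifting Gaussian Bayesian networks over similar individuals: the tolerance of block queries

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lifting; Gaussian Bayesian networks; Approximate symmetry; Error bounds

## Abstract

Lifted inference gives all individuals of a group the same parameters, but real individuals are at best similar. This article studies how far individual means, variances, and edge weights may deviate before a lifted answer leaves prescribed error bounds. We call this amount the tolerance of the query. The error bounds concern the true posterior covariance and the mean squared error of the lifted mean. We treat every parameterized Gaussian Bayesian network and every block query, that is, every query whose evidence and query sets are unions of products of groups. We give a semidefinite program whose size is independent of the domain sizes, and prove that it determines the tolerance up to a factor depending only on the number and arity of the parameterized random variables after splitting into groups. Up to this factor, the worst population consists of two homogeneous halves of each domain. For rationally parameterized families with domain sizes polynomial in $n$, the tolerance, capped at one, is $\Theta(n^{-\theta})$ with a computable rational $\theta$. For additive error and a single query variable, we characterize the averaging networks whose tolerance does not vanish, and we give $\theta$ explicitly for generic plate networks and small error bounds.

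## 1. Introduction

Probabilistic graphical models that describe individuals contain one or more random variables (randvars) per individual, and often one per pair of individuals. Lifting makes such models manageable by computing with groups of indistinguishable randvars [2]. Hartwig, Möller, and Braun [1] carry this out for Gaussian Bayesian networks (GBNs). Groups are represented by parameterized randvars (PRVs) with logical variables (logvars), and all covariance calculations take place in a small algebra of Kronecker products.

The method is exact if all individuals of a group have identical parameters. Among their open issues, the authors of [1] ask under which circumstances error bounds can be met when the randvars are merely very similar. The answer determines when a lifted result says anything about a real population. Continuity does not settle the question, because lifting is meant for very large domains. In a fragment of the running example of [1] with $10^8$ patients, a deviation of one percent that preserves all parameter averages changes a posterior variance from $0.5$ to about $0.001$ (Section 4). Other queries on the same network are hardly affected.

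There are two difficulties. Every ground edge can deviate separately, so the number of unknowns grows with the domains and the perturbed network has no symmetry left. In addition, the posterior is a nonlinear function of these unknowns. This article answers the question for block queries, which include the liftable queries of [1]. Let $M$ be the number of PRVs after splitting along the groups of the query, and let $r$ be the largest number of logvars of a PRV. Our contributions are the following.

1. **A certificate that is sound and nearly complete** (Theorem 1). If a semidefinite program of lifted size is feasible for $\varepsilon$, the error bounds hold for all ground networks with deviations of size at most $\varepsilon$. If it is infeasible, they fail for a network with deviations of size at most $C\varepsilon$ in which each domain consists of two homogeneous halves. Here,
$$C=8\,(M+1)\,4^r\sqrt{\ln(5M^22^r)}. \tag{1}$$
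The factor does not depend on the domain sizes, the parameters, or the error bounds.
2. **Near-optimal lifted predictions** (Theorem 2). The same program finds a lifted prediction rule that is, up to the factor $C$, as tolerant as any affine ground rule that does not know the individual parameters.
3. **A power law** (Theorem 3). For rationally parameterized families, the tolerance has a computable rational exponent. Every nonnegative rational occurs.
4. **Explicit criteria** (Theorems 4 and 5). For additive error and one query randvar, we characterize when a network that aggregates by averaging has a nonvanishing tolerance. For plate networks without cancelling total effects and small error bounds, we give a formula for the exponent. For generic parameters, both reduce to counting disjoint paths in the graph of PRVs.

Section 2 fixes the notation, Section 3 discusses related work, and Section 4 introduces a running example. Section 5 proves the reduction to two groups, and Section 6 turns it into the certificate. Section 7 treats large domains. Section 8 gives the size of the program, and Section 9 concludes.

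## 2. Fundamental concepts and notation

For symmetric matrices, $V\prec V'$ means that $V'-V$ is positive definite. Vector norms are Euclidean.

### 2.1. Parameterized Gaussian Bayesian networks

A logvar $L$ has a domain of $n_L\ge2$ constants; a logvar with one constant is dropped. A PRV $t\in\{1,\dots,M\}$ has a set $\mathbf L_t$ of at most $r$ logvars. It represents the set $gr(t)$ of $N_t=\prod_{L\in\mathbf L_t}n_L$ ground randvars, one for each choice of constants. Two groundings are *compatible* if they agree on their shared logvars. Let $J_{ts}$ be the 0/1 compatibility matrix with rows $gr(t)$ and columns $gr(s)$. Each row contains $d_{ts}=\prod_{L\in\mathbf L_s\setminus\mathbf L_t}n_L$ ones.

**Definition 1** *(Parameterized GBN [1]).* A parameterized GBN is a directed acyclic graph on PRVs with means $\eta_t$, variances $\lambda_t>0$, and edge weights $\zeta_{st}$. An edge $s\to t$ represents the ground edges $a\to b$ between all compatible $a\in gr(s)$ and $b\in gr(t)$. The ground randvars satisfy
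$$X_b-\mu_b=\sum_{a\to b}\beta_{ab}(X_a-\mu_a)+\xi_b \tag{2}$$
with independent noise terms $\xi_b\sim\mathcal N(0,\sigma_b^2)$, where $\mu_b=\eta_t$, $\sigma_b^2=\lambda_t$, and $\beta_{ab}=\zeta_{st}$.

Let $T$ have the blocks $\zeta_{st}J_{ts}$, let $A=I-T$, and let $\Lambda$ be the diagonal matrix of ground variances. The joint covariance is $\Sigma=A^{-1}\Lambda A^{-\top}$.

**Definition 2** *(Block query).* Partition each domain into groups. A *block* is the set of groundings of one PRV whose constants lie in prescribed groups. In a *block query*, the query set and the evidence set are disjoint unions of blocks. The observed values are arbitrary.

A named individual is a group of size one. The liftable queries of [1] need two groups per domain: the constants that occur in the query, and the others. Making each group a logvar and each block a PRV gives a parameterized GBN with the same grounding. We assume that this splitting has been done, so the PRVs are partitioned into query PRVs $Q$, evidence PRVs $E$, and hidden PRVs $H$.

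The lifted answer has mean $\eta_Q+W_0(X_E-\eta_E)$ and covariance $V_0$, where
$$W_0=\Sigma_{QE}\Sigma_{EE}^{-1},\qquad V_0=\Sigma_{QQ}-W_0\Sigma_{EQ}.$$

### 2.2. Lifted matrices

We use the Kronecker algebra of [1] in the diagonal form known from the analysis of variance [4]. A *slot* $j$ is a vector variable indexed by the $N_j$ groundings of a logvar set $\mathbf L_j$. For a logvar set $S$, let
$$U_S=\bigotimes_{L\in S}\{f\in\mathbb R^{n_L}:\textstyle\sum_l f(l)=0\},\qquad U_\emptyset=\mathbb R.$$
Let $\phi\in U_S$, and let $v$ have one entry $v_j$ for each slot with $\mathbf L_j\supseteq S$. We write $v\otimes\phi$ for the vector that equals $v_j\,\phi\otimes\bigotimes_{L\in\mathbf L_j\setminus S}(\mathbf 1/\sqrt{n_L})$ in these slots and is zero in the others.

**Definition 3** *(Layer, lifted matrix).* *Layer* $S$ is the span of the vectors $v\otimes\phi$ with $\phi\in U_S$. A matrix $K$ between two lists of slots is *lifted* if there are matrices $K_S$ such that $K(v\otimes\phi)=(K_Sv)\otimes\phi$ for all $S$, $v$, and $\phi\in U_S$. A quadratic form is lifted if its symmetric matrix is.

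**Lemma 1.** *Sums, products, transposes, inverses, and restrictions to slots of lifted matrices are lifted and are computed layer by layer. A lifted form $F$ is positive definite on the kernel of a lifted matrix $K$ if and only if every $F_S$ is positive definite on $\ker K_S$. A matrix that is invariant under all permutations of each domain is lifted.*

**Proof.** Splitting each $\mathbb R^{n_L}$ into constants and zero-sum vectors shows that the layers are orthogonal and span the whole space. Within a layer, $\langle v\otimes\phi,v'\otimes\phi'\rangle=\langle v,v'\rangle\langle\phi,\phi'\rangle$. In suitable orthonormal bases, a lifted matrix is therefore a direct sum of copies of the $K_S$, with at least one copy of each. This gives the first two claims.

An entry of an invariant block between slots $i$ and $j$ depends only on the set of shared logvars on which row and column agree. The block is thus a linear combination of the 0/1 matrices that test agreement on a set $S'\subseteq\mathbf L_i\cap\mathbf L_j$. Such a matrix multiplies each layer $S\subseteq S'$ by $\sqrt{N_iN_j}/\prod_{L\in S'}n_L$ and annihilates the other layers. □

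In particular, $A$, $\Lambda$, $\Sigma$, $W_0$, and $V_0$ are lifted.

### 2.3. Similar individuals and error bounds

Fix scales $\omega_{st}\ge0$ for the edges and $\omega_t\ge0$ for the means. The choice $\omega_{st}=|\zeta_{st}|$ describes relative deviations. Also fix a division of each domain into two *halves* of sizes $\lfloor n_L/2\rfloor$ and $\lceil n_L/2\rceil$.

**Definition 4** *(Variant).* An $\varepsilon$*-variant* is a ground network (2) on the same ground graph such that, for $a\in gr(s)$ and $b\in gr(t)$,
$$|\beta_{ab}-\zeta_{st}|\le\varepsilon\omega_{st},\qquad|\mu_b-\eta_t|\le\varepsilon\omega_t,\qquad\frac{\lambda_t}{1+\varepsilon}\le\sigma_b^2\le(1+\varepsilon)\lambda_t .$$
It is a *two-group* variant if each parameter depends on the constants involved only through the halves that contain them.

For a variant $\mathcal G$ and a prediction rule $\hat X_Q=\eta_Q+W(X_E-\eta_E)$, put
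$$V(\mathcal G)=\operatorname{Cov}_{\mathcal G}(X_Q\mid X_E),\qquad R(\mathcal G,W)=\mathbb E_{\mathcal G}\big[(X_Q-\hat X_Q)(X_Q-\hat X_Q)^\top\big].$$
If $\mu^*=\mathbb E_{\mathcal G}[X_Q\mid X_E]$ is the true posterior mean, then
$$R(\mathcal G,W)=V(\mathcal G)+\mathbb E_{\mathcal G}\big[(\mu^*-\hat X_Q)(\mu^*-\hat X_Q)^\top\big]. \tag{3}$$

**Definition 5** *(Error bounds, tolerance).* *Error bounds* are symmetric lifted matrices with $V^-\prec V_0\prec V^+$. A variant *meets* them if
$$V^-\prec V(\mathcal G)\qquad\text{and}\qquad R(\mathcal G,W_0)\prec V^+. \tag{4}$$
The *tolerance* $\varepsilon^*$ is the supremum of all $\varepsilon$ such that every $\varepsilon$-variant meets them.

By Eq. (3), condition (4) controls both parts of the answer. The true posterior covariance lies between $V^-$ and $V^+$. The error of the lifted mean has second moment below $V^+-V^-$, where the evidence is drawn from the true network. For $\gamma>0$, the standard choices are the *relative* bounds $V^\pm=(1+\gamma)^{\pm1}V_0$ and the *additive* bounds $V^\pm=V_0\pm\gamma I$. For fixed domain sizes, $\varepsilon^*>0$ by continuity.

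## 3. Related work

Exact lifted inference for Gaussian models is developed by Choi et al. [3] for pairwise potentials and by Hartwig et al. [1] for GBNs. Both assume exactly tied parameters. Chen et al. [10] group similar evidence values in lifted variational inference.

Approximate symmetry has mainly been studied in discrete models. Van den Broeck and Darwiche [5] replace evidence by a symmetric approximation, and Van den Broeck and Niepert [6] correct the bias of symmetric approximations by sampling. Gehrke et al. [7] bound the error of merging groups over time. The closest guarantees are those of Luttermann et al., who bound the error of merging nearly equal factors [8] and of symmetrizing nearly commutative factors [9]. These guarantees pass through a distance between joint distributions, so they apply to all queries alike and weaken as more ground factors are changed. They do not say how much deviation a particular query on a particular model tolerates. Sensitivity analysis for ground GBNs [11,12] evaluates the effect of specified changes in the parameters. To our knowledge, no earlier work gives upper and lower bounds on the tolerance of a given lifted Gaussian query that match independently of the domain sizes.

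Our certificate is an instance of the S-procedure, which also underlies the scaling bound of robust control [13]. Its soundness is standard, and so is the reduction of a symmetric semidefinite program to small blocks [17]. The issue is the converse. Converses are known for shift-invariant forms [14] and for positive systems [15]. The matrix cube theorem [16] gives an approximate converse for inequalities that are affine in the uncertain parameters. Our inequalities are not affine, the weights have arbitrary signs, and each deviation is a bounded real number on an existing ground edge. Lemma 2 supplies a converse for this setting, with the permutations of the domains in the role that time shifts play in [14]. Its proof adapts the rounding in an eigenbasis of Nemirovski et al. [18], and it recovers a matrix from two vectors in the manner of Oettli and Prager [19]. The path criterion in Lemma 4 is a direct adaptation of trek separation [20].

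## 4. Introducing a running example

We take the medical part of the example in [1], with two medicines and $n$ patients. After splitting, the PRVs are the effectiveness $\mathit{Eff}_i$ of medicine $i\in\{1,2\}$, the severity $\mathit{Sev}(P)$, the intakes $\mathit{Int}_i(P)$, and $\mathit{Health}(P)$. With the parameters of [1] and the means subtracted,
$$\mathit{Int}_i(p)=2\,\mathit{Eff}_i+5\,\mathit{Sev}(p)+\text{noise},$$
$$\mathit{Health}(p)=4\,\mathit{Int}_1(p)+4\,\mathit{Int}_2(p)-3\,\mathit{Sev}(p)+\text{noise}.$$
The node variances of effectiveness, severity, intake, and health are $1,2,3,1$. We use relative deviations of the weights.

**Example 1.** We observe the health of all patients and query $\mathit{Eff}_1$. Let $n$ be even, and let $\chi(p)=\pm1$ on the two halves of the patients. Multiply the weight of $\mathit{Eff}_1\to\mathit{Int}_1(p)$ by $1+\varepsilon\chi(p)$, and that of $\mathit{Eff}_2\to\mathit{Int}_2(p)$ by $1-\varepsilon\chi(p)$. Then
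$$\mathit{Health}(p)=8(\mathit{Eff}_1+\mathit{Eff}_2)+8\varepsilon\chi(p)(\mathit{Eff}_1-\mathit{Eff}_2)+\text{noise},$$
with independent noise terms of variance $2835$. The sum and the difference of the two effectiveness values stay independent given the evidence. Hence,
$$V(\mathcal G)=\frac12\left(\frac1{1+cn}+\frac1{1+cn\varepsilon^2}\right),\qquad c=\frac{128}{2835}.$$
The lifted answer is the case $\varepsilon=0$ and tends to $1/2$. For every $\varepsilon>0$, the true answer tends to $0$.

If all patients deviate in the same way, the evidence still measures only one linear combination of $\mathit{Eff}_1$ and $\mathit{Eff}_2$. The posterior variance then changes by $O(\varepsilon)$, uniformly in $n$. A sensitivity analysis of the lifted parameters therefore misses the failure. Two groups are needed to see it, and the next section shows that two groups always suffice.

## 5. Reducing arbitrary deviations to two groups

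We prove the reduction in an abstract form, which serves both inequalities in (4).

**Definition 6** *(Deviation system).* A *deviation system* has at most $M+1$ source slots $x_i$ and at most $M^2$ output slots $y_k$, each with at most $r$ logvars. Every output $k$ has a source $i(k)$ and a radius $\rho_k\ge0$. Let $J_k$ be the compatibility matrix from this source to this output, with $d_k$ ones per row and $d_k'$ ones per column. A vector $z=(x,y)$ is *$c$-realizable* if
$$y_k=\Delta_kx_{i(k)}\quad\text{for all }k$$
for some matrices with $|\Delta_k|\le c\rho_kJ_k$ entrywise. We define the lifted forms
$$c_k(z)=\|y_k\|^2-\rho_k^2\,d_kd_k'\,\|x_{i(k)}\|^2 .$$

We use one fact from probability [21, Theorem 1.2]. If $g_1,\dots,g_m$ are independent with densities bounded by $\kappa$, and $\sum_ia_i^2=1$, then the density of $\sum_ia_ig_i$ is bounded by $\sqrt2\,\kappa$.

**Lemma 2.** *In a deviation system, let $F$ be a lifted quadratic form and let $\mathcal Z$ be the kernel of a lifted matrix. Call numbers $\nu_k\ge0$ a certificate if*
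$$F+\sum_k\nu_kc_k\ \text{ is positive definite on }\mathcal Z. \tag{5}$$

*(a) If a certificate exists, then $F(z)>0$ for every nonzero $1$-realizable $z\in\mathcal Z$.*

*(b) Otherwise, there is a nonzero $C$-realizable $z\in\mathcal Z$ with $F(z)\le0$, with $C$ as in Eq. (1). On compatible pairs, the entries of the realizing matrices depend only on the halves that contain the constants.*

**Proof.** For (a), the Cauchy–Schwarz inequality applied to each row gives $\|\Delta_kx\|^2\le\rho_k^2d_kd_k'\|x\|^2$. Thus $c_k(z)\le0$ for all $k$, and (5) gives $F(z)>0$. We prove (b) in four steps.

*Step 1: second moments.* Let $\mathcal Z_S$ be the kernel of the layer-$S$ matrix defining $\mathcal Z$. Consider all families $G=(G_S)$ of positive semidefinite matrices with range in $\mathcal Z_S$ and total trace one. Such families exist, since (5) is vacuous if $\mathcal Z=\{0\}$. Write $\langle F,G\rangle=\sum_S\operatorname{tr}(F_SG_S)$, and likewise for $c_k$.

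The vectors $(\langle F,G\rangle,(\langle c_k,G\rangle)_k)$ form a compact convex set. Suppose it misses the nonpositive orthant. A separating hyperplane then gives $\nu_0,\nu_k\ge0$ with
$$\nu_0\langle F,G\rangle+\sum_k\nu_k\langle c_k,G\rangle>0\quad\text{for all }G.$$
By compactness, we can increase $\nu_0$ slightly and assume $\nu_0>0$. Taking $G$ of rank one in a single layer and using Lemma 1 shows that $(\nu_k/\nu_0)_k$ is a certificate, contrary to the assumption.

Hence, some $G$ has $\langle F,G\rangle\le0$ and $\langle c_k,G\rangle\le0$ for all $k$. For a slot $j$, define $s_j\ge0$ by
$$s_j^2=\frac1{N_j}\sum_{S\subseteq\mathbf L_j}G_S(j,j).$$
Counting the ones of $J_k$ gives $N_{y_k}d_k=N_{x_{i(k)}}d_k'$. The inequality $\langle c_k,G\rangle\le0$ therefore reads
$$s_{y_k}\le\rho_k\,d_k\,s_{x_{i(k)}}. \tag{6}$$
Since $G\ne0$, some source has $s_j>0$.

*Step 2: a random vector with $F\le0$.* For a logvar $L$ with halves of sizes $h$ and $h'$, let $\chi_L$ take the values $\sqrt{h'/h}$ and $-\sqrt{h/h'}$ on them. Then $\chi_L$ has mean zero and mean square one, and $\chi_L^2\in[1/2,2]$. Put $\phi_S=\bigotimes_{L\in S}\chi_L/\sqrt{n_L}$, a unit vector in $U_S$.

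Apply $G_S^{1/2}$ to an orthonormal eigenbasis of $G_S^{1/2}F_SG_S^{1/2}$. This gives vectors $v_{S,i}\in\mathcal Z_S$ with
$$G_S=\sum_iv_{S,i}v_{S,i}^\top,\qquad v_{S,i}^\top F_Sv_{S,i'}=0\quad(i\ne i').$$
The numbers $f_{S,i}=v_{S,i}^\top F_Sv_{S,i}$ have sum $\langle F,G\rangle\le0$. Draw independent variables $g_{S,i}$, uniformly from $[-1,1]$ if $f_{S,i}>0$ and uniformly from $[-2,-1]\cup[1,2]$ otherwise. Put
$$z=\sum_{S,i}g_{S,i}\;v_{S,i}\otimes\phi_S\in\mathcal Z .$$
For every outcome, $F(z)=\sum f_{S,i}\,g_{S,i}^2\le\sum f_{S,i}\le0$.

*Step 3: bounding all entries at once.* The entry $z_j(a)$ of slot $j$ at grounding $a$ is a linear combination of the $g_{S,i}$. Its squared coefficients sum to
$$\sigma_j(a)^2=\frac1{N_j}\sum_{S\subseteq\mathbf L_j}G_S(j,j)\prod_{L\in S}\chi_L(a_L)^2\ \in\ [\,2^{-r}s_j^2,\ 2^rs_j^2\,].$$
The linear combination depends on $a$ only through the halves. Each slot thus contains at most $2^r$ distinct random variables, however large the domains are.

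The $g_{S,i}$ have densities bounded by $1/2$. If $s_j>0$, the density bound gives
$$\Pr\Big[|z_j(a)|\le\frac{\sigma_j(a)}{2\sqrt2\,(M+1)2^r}\Big]\le\frac1{2(M+1)2^r}.$$
The $g_{S,i}$ also have mean zero and absolute value at most $2$. Hoeffding's inequality gives
$$\Pr\Big[|z_j(a)|>\sigma_j(a)\sqrt{8\ln(5M^22^r)}\Big]\le\frac2{5M^22^r}.$$
Apply the first bound to all sources with $s_j>0$ and the second to all outputs. The total failure probability is at most $1/2+2/5<1$. Fix an outcome without failure. Then $z\ne0$ and, for all $i,k,a,b$,
$$|x_i(a)|\ge\frac{2^{-r/2}\,s_{x_i}}{2\sqrt2\,(M+1)2^r},\qquad|y_k(b)|\le2^{r/2}s_{y_k}\sqrt{8\ln(5M^22^r)}. \tag{7}$$

*Step 4: the matrices.* If $s_{x_{i(k)}}=0$, then $y_k=0$ by Eq. (6), and we take $\Delta_k=0$. Otherwise, put
$$\Delta_k(b,a)=\frac{y_k(b)}{d_k\,x_{i(k)}(a)}$$
on compatible pairs and zero elsewhere. Then $\Delta_kx_{i(k)}=y_k$. Eqs. (6) and (7) give $|\Delta_k(b,a)|\le C\rho_k$, and the entry depends only on the halves. □

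## 6. Certifying lifted query answers

### 6.1. Constructing the certificates

Fix $\varepsilon\ge0$, a lifted matrix $W$, and symmetric lifted matrices $V^-$ and $V^+\succ0$. We define one deviation system for each inequality in (4).

**Upper system.** There is a source $x_t$ with logvars $\mathbf L_t$ for each PRV, and a source $x_0$ without logvars. Each edge $s\to t$ has an output $y_{st}$ with logvars $\mathbf L_t$, source $x_s$, and radius $\varepsilon\omega_{st}$. Each PRV $t$ has an output $y_t$ with logvars $\mathbf L_t$, source $x_0$, and radius $\varepsilon\omega_t$. Write $x=(x_1,\dots,x_M)$ and $\tilde x_t=x_t+y_t$. Let $\mathcal Z^+$ be the whole space, and let
$$F^+=x_0^2+\sum_t\frac{\big\|(Ax)_t-\sum_{s:\,s\to t}y_{st}\big\|^2}{(1+\varepsilon)\lambda_t}-(\tilde x_Q-W\tilde x_E)^\top(V^+)^{-1}(\tilde x_Q-W\tilde x_E). \tag{8}$$

**Lower system.** There is a source $u_t$ with logvars $\mathbf L_t$ for each PRV. Each edge $s\to t$ has an output $y_{st}$ with logvars $\mathbf L_s$, source $u_t$, and radius $\varepsilon\omega_{st}$. Write $\psi_s=(A^\top u)_s-\sum_{t:\,s\to t}y_{st}$. Let $\mathcal Z^-=\{\psi_H=0\}$, and let
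$$F^-=\sum_t\frac{\lambda_t\|u_t\|^2}{1+\varepsilon}-\psi_Q^\top V^-\psi_Q. \tag{9}$$

Each system has at most $M(M+1)/2\le M^2$ outputs, and the forms are lifted by Lemma 1. An *upper* or *lower certificate at $\varepsilon$* is a solution of (5) for the respective system.

**Theorem 1.** *For every parameterized GBN, every block query, and every $\varepsilon\ge0$:*

*(a) If an upper certificate exists at $\varepsilon$, then $R(\mathcal G,W)\prec V^+$ for every $\varepsilon$-variant $\mathcal G$. If none exists, some two-group $C\varepsilon$-variant violates this inequality.*

*(b) If a lower certificate exists at $\varepsilon$, then $V^-\prec V(\mathcal G)$ for every $\varepsilon$-variant $\mathcal G$. If none exists, some two-group $C\varepsilon$-variant violates this inequality.*

**Proof.** Describe a variant by the matrix $\Delta$ of its weight deviations, with blocks $\Delta_{ts}$, the vector $\delta=\mu-\eta$, and the diagonal matrix $D$ of its variances. The matrix $A-\Delta$ is invertible because the graph is acyclic, and
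$$X-\eta=(A-\Delta)^{-1}D^{1/2}g+\delta$$
for a standard Gaussian vector $g$. Both $R(\mathcal G,W)$ and $V(\mathcal G)$ are nondecreasing in $D$ in the semidefinite order.

(a) By monotonicity, it suffices to consider $D=(1+\varepsilon)\Lambda$. Let $K$ be the linear map that sends $(g,x_0)$ to $\tilde x_Q-W\tilde x_E$, where
$$x=(A-\Delta)^{-1}D^{1/2}g,\qquad\tilde x=x+\delta x_0 .$$
Then $R(\mathcal G,W)=KK^\top$. So $R(\mathcal G,W)\prec V^+$ holds if and only if $(V^+)^{-1/2}K$ has operator norm below one. Substituting $g=D^{-1/2}(A-\Delta)x$, this is equivalent to
$$F^+>0\quad\text{for all }(x,x_0)\ne0\text{ with }y_{st}=\Delta_{ts}x_s\text{ and }y_t=\delta_tx_0 .$$
For an $\varepsilon$-variant, these vectors are $1$-realizable, and Lemma 2(a) gives the first claim. If there is no certificate, the matrices of Lemma 2(b) define $\Delta$ and $\delta$. Together with $D=(1+\varepsilon)\Lambda$, they form a two-group $C\varepsilon$-variant that violates the inequality.

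(b) It suffices to consider $D=\Lambda/(1+\varepsilon)$. If $\psi=(A-\Delta)^\top u$, then $\operatorname{Var}_{\mathcal G}(\psi^\top X)=u^\top Du$. Gaussian conditional variances are least-squares errors, so
$$\varphi^\top V(\mathcal G)\varphi=\min\{u^\top Du:\ \psi=(A-\Delta)^\top u,\ \psi_Q=\varphi,\ \psi_H=0\}. \tag{10}$$
Therefore, $V^-\prec V(\mathcal G)$ is equivalent to
$$F^->0\quad\text{for all }u\ne0\text{ with }y_{st}=\Delta_{ts}^\top u_t\text{ and }\psi_H=0 .$$
The vectors with $\psi_Q=0$ satisfy this inequality automatically. Both claims follow from Lemma 2 as in (a), with the realizing matrices taken as the $\Delta_{ts}^\top$. □

**Corollary 1.** *Given error bounds, let $W=W_0$, and let $\varepsilon_{\rm cert}$ be the supremum of all $\varepsilon$ at which both certificates exist. Let $\varepsilon_{\rm two}$ be the tolerance when only two-group variants are considered. Then*
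$$\varepsilon_{\rm cert}\le\varepsilon^*\le\varepsilon_{\rm two}\le C\,\varepsilon_{\rm cert}.$$

**Proof.** The first inequality is the soundness in Theorem 1, and the second holds by definition. If $C\varepsilon<\varepsilon_{\rm two}$, no two-group $C\varepsilon$-variant violates (4), so both certificates exist at $\varepsilon$. □

One special case reaches beyond block queries. Let $Q$ contain all PRVs, and take relative bounds. Linear maps of full row rank and Schur complements preserve the inequalities (4). A variant therefore meets the bounds for this query exactly if it meets the relative bounds for all ground queries, with arbitrary evidence sets. Corollary 1 also determines this simultaneous tolerance up to the factor $C$.

### 6.2. Choosing the lifted prediction

The rule $W_0$ can be needlessly fragile. Suppose $Y$ is the sum of $n$ randvars $X(p)$ plus noise, with unit node variances, and we query one $X(p)$ given everything else. If the weights are really $1+\varepsilon$, the rule $W_0$ has mean squared error at least $\varepsilon^2(n-1)/4$. Ignoring the evidence has bounded error. The certificate can also be used to choose the rule.

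**Theorem 2.** *Let $V^+\succ0$ be lifted. Suppose some rule $\eta_Q+w+W'(X_E-\eta_E)$, with an arbitrary ground vector $w$ and ground matrix $W'$, has mean squared error matrix $\prec V^+$ in every $C\varepsilon$-variant. Then some lifted $W$ has an upper certificate at $\varepsilon$. Moreover, the pairs of a lifted $W$ and an upper certificate $\nu$ are the solutions of a linear matrix inequality in each layer.*

**Proof.** Every quadratic form $\varphi^\top R\varphi$ of the error matrix is convex in $(w,W')$. The rules with the stated property therefore form a convex set. This set is invariant under permutations of the domains, which permute the variants and fix $V^+$. It is also invariant under $w\mapsto-w$, because replacing $\delta$ by $-\delta$ negates $X-\eta$ in distribution. Averaging gives a rule in the set with $w=0$ and an invariant matrix $W$. By Lemma 1, $W$ is lifted, and Theorem 1(a) provides the certificate.

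In Eq. (8), the map $z\mapsto\tilde x_Q-W\tilde x_E$ is affine in $W$. Taking a Schur complement with respect to $V^+$ turns (5) into an inequality that is affine in $(W,\nu)$. □

## 7. Characterizing the tolerance in large domains

### 7.1. The general case: a rational exponent

A *rational family* has a fixed graph of PRVs and a fixed block query. Its domain sizes are integer-valued polynomials in $n$, and its parameters and scales are rational functions of $n$ over $\mathbb Q$. We require $n_L\ge2$, $\lambda_t>0$, and nonnegative scales for large $n$. This covers aggregation by sums and by averages.

**Theorem 3.** *For a rational family with relative or additive error bounds and rational $\gamma>0$, there is a rational $\theta\ge0$ with*
$$\min\{1,\varepsilon^*\}=\Theta(n^{-\theta}).$$
*The exponent is computable from the family and $\gamma$. In particular, it is decidable whether the tolerance stays bounded away from zero. Every rational $\theta\ge0$ occurs.*

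**Proof.** By Lemma 1, condition (5) consists of a fixed number of matrix conditions of fixed order. Their entries arise from $n$, $\varepsilon$, and $\nu$ by arithmetic operations and square roots, and they are defined for all large real $n$. By quantifier elimination over the reals [22], $f(n)=\min\{1,\varepsilon_{\rm cert}\}$ extends to a semialgebraic function with an effectively given definition. By Corollary 1, $f$ is positive at all large integers.

A semialgebraic function that is not eventually zero is asymptotic to $cn^{-\theta}$ with $c\ne0$ and $\theta$ rational, by its Puiseux expansion [22]. Here $\theta\ge0$ because $f\le1$, and Corollary 1 transfers the order to $\varepsilon^*$. To compute $\theta$, enumerate the fractions $p/k$ and decide the first-order sentence stating that $f(n)^kn^p$ is eventually bounded above and below by positive constants.

A single node gives $\theta=0$. For integers $p,k\ge1$, let $Z_0$ be the sum of $n^p$ root randvars plus noise, and let
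$$Z_i'=Z_{i-1}+\text{noise},\qquad Z_i=Z_i'-Z_{i-1}+\text{noise}\qquad(1\le i\le k).$$
Take unit variances and scales, and query $Z_k$ without evidence, so $V_0=2$. In an $\varepsilon$-variant with $\varepsilon\le1$, the total effect of $Z_{i-1}$ on $Z_i$ has absolute value at most $4\varepsilon$. Thus $V(\mathcal G)$ and $R(\mathcal G,W_0)$ both equal $2+O(\varepsilon+\varepsilon^{2k}n^p)$. Changing each weight $-1$ to $-1+\varepsilon$ gives variance at least $2+\varepsilon^{2k}n^p$. Hence, $\theta=p/(2k)$. □

### 7.2. Averaging networks: a dichotomy

For networks whose variances stay bounded because they aggregate by averaging, the cause of a vanishing tolerance can be named explicitly.

**Definition 7** *(Averaging network, plate network).* In an *averaging network*, $\zeta_{st}=\alpha_{st}/d_{ts}$ and $\omega_{st}=|\zeta_{st}|$, and the numbers $\alpha_{st}\ne0$, $\lambda_t$, and $\omega_t$ do not depend on the domain sizes. It is a *plate network* if $\mathbf L_s\subseteq\mathbf L_t$ for every edge $s\to t$.

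The definition refers to the network after splitting. Plate networks remain plate networks under any splitting, including the splitting off of named individuals. Averaging networks remain averaging networks under splitting into groups of fixed proportions.

Call a PRV *global* if it has no logvars, and *local* otherwise. For the rest of Section 7, the query is a single global PRV $q$, the error bounds are additive, and all domain sizes are at least $n$. Constants in $O(\cdot)$ may depend on the graph and its fixed parameters, but not on the domain sizes. They do not depend on $\varepsilon\le1$ unless we write $O_\varepsilon$.

**Definition 8** *(Limit network, relevant PRV, exposed PRV).* The *limit network* has one centered variable $\bar X_t$ per PRV, with weights $\alpha_{st}$. Its noise variance is $\lambda_t$ at global PRVs and zero at local PRVs. A PRV $v$ is *relevant* if $\operatorname{Cov}(\bar X_v,\bar X_q\mid\bar X_E)\ne0$. A global PRV $s$ is *exposed* if there is a path $s\to t_1\to\dots\to t_\ell$ with $\ell\ge1$, all $t_i$ local, and $t_\ell\in E$.

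Let $B$ be the set of exposed PRVs, and put
$$V_\infty=\operatorname{Var}(\bar X_q\mid\bar X_E),\qquad V_B=\operatorname{Var}(\bar X_q\mid\bar X_E,\bar X_B).$$
Then $V_B\le V_\infty$, with equality exactly if no exposed PRV is relevant. Let $h_{ts}$ be the total effect of $s$ on $t$, that is, the sum over all directed paths of the products of the $\alpha$'s, with $h_{tt}=1$.

**Lemma 3.** *In an $\varepsilon$-variant of an averaging network with $\varepsilon\le1$, let $f=O(1)$ be a function on $gr(t)$, and write*
$$\frac1{N_t}\sum_{b\in gr(t)}f(b)(X_b-\mu_b)=\sum_a\kappa_a\xi_a .$$
*For $a\in gr(s)$, we have $\kappa_a=O(1/N_s)$. If $f=1$, then $\kappa_a=(h_{ts}+O(\varepsilon))/N_s$. In particular, the local noise terms contribute variance $O(1/n)$.*

**Proof.** For a directed path $\pi$ of PRVs from $s$ to $t$, consider the random walk that starts at a uniform $b\in gr(t)$ and follows $\pi$ backwards, always moving to a uniform compatible parent. Unrolling Eq. (2) gives
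$$\kappa_a=\sum_\pi\Big(\prod_{\pi}\alpha\Big)\;\mathbb E\Big[f(b)\,\mathbf 1\{\text{the walk ends at }a\}\prod_{\text{edges walked}}\frac{\beta}{\zeta}\Big]. \tag{11}$$
The walk is uniformly distributed at each PRV, so it ends at $a$ with probability $1/N_s$. Each ratio $\beta/\zeta$ lies in $[1-\varepsilon,1+\varepsilon]$. The claims follow. □

**Theorem 4.** *In an averaging network with a global query PRV, $V_\infty\le V_0\le V_\infty+O(1/n)$, and the following hold.*

*(a) Every $\varepsilon$-variant with $\varepsilon\le1$ satisfies*
$$V_B-O(\varepsilon)\le V(\mathcal G)\le R(\mathcal G,W_0)\le V_0+O(\varepsilon).$$

*(b) Let $0<\varepsilon\le1$, and let all domain sizes be divisible by $2^{M^2}$. Then some $\varepsilon$-variant whose parameter averages equal the lifted parameters has $V(\mathcal G)\le V_B+O_\varepsilon(1/n)$.*

*Consequently, if no exposed PRV is relevant, the tolerance is bounded away from zero for each $\gamma>0$ and large $n$. Otherwise, it tends to zero along the sizes in (b) for each $\gamma<V_\infty-V_B$.*

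**Proof.** Since $q$ occurs only in layer $\emptyset$, the rule $W_0$ applies weights $w_t$ to the averages of the evidence PRVs. By Lemma 3 with $\varepsilon=0$, these weights attain the minimum in
$$V_0=\min_w\sum_s\frac{\lambda_s}{N_s}\Big(h_{qs}-\sum_{t\in E}w_th_{ts}\Big)^2. \tag{12}$$
Keeping only the global $s$ in this minimization gives $V_\infty$. Hence $V_\infty\le V_0\le V_\infty+O(1/n)$.

(a) Eq. (12) is a weighted least-squares problem whose matrix is fixed and has full column rank, since $(h_{ts})_{s,t\in E}$ is unitriangular. For any positive weights, the solution of such a problem is a convex combination of the solutions of its nonsingular square subsystems [23]. Thus $w=O(1)$. By Lemma 3, the coefficient of $\xi_a$, $a\in gr(s)$, in the prediction error changes by $O(\varepsilon/N_s)$ in a variant. The variances change by factors $1+O(\varepsilon)$, and the bias is $O(\varepsilon)$. This gives $R(\mathcal G,W_0)\le V_0+O(\varepsilon)$.

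For the lower bound, condition additionally on all local noise terms and on the exposed PRVs. This can only decrease the variance of $q$, and these variables determine all observed local randvars. Given the local noise, the global randvars have a covariance matrix within $O(\varepsilon)$ of their covariance in the limit network, by Lemma 3. The eigenvalues of this matrix are bounded above and below, because it arises from a bounded unitriangular matrix and variances in $[\lambda_t/2,2\lambda_t]$. Conditional variances are Lipschitz on such matrices. So the variance of $q$ given the local noise and the observed and exposed global PRVs is $V_B+O(\varepsilon)$. The middle inequality is Eq. (3).

(b) For each $s\in B$, fix a path $s=t_0\to t_1\to\dots\to t_\ell$ as in Definition 8. There are at most $M^2$ pairs $(s,i)$ with $1\le i\le\ell$. In each domain, attach to every constant a vector of signs indexed by these pairs, using all sign vectors equally often. For $b\in gr(t_i)$, let $\chi_{s,i}(b)$ be the $(s,i)$-th sign of the constant of one fixed logvar of $t_i$. Put $\chi_{s,0}=1$. Multiply the weight of each ground edge $a\to b$ by
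$$1+\frac\varepsilon M\sum\chi_{s,i-1}(a)\,\chi_{s,i}(b),$$
where the sum runs over the at most $M$ pairs $(s,i)$ whose edge $t_{i-1}\to t_i$ represents $a\to b$. Leave means and variances unchanged. This is an $\varepsilon$-variant. Every added term has mean zero over the ground edges, so the averages are preserved.

Let $m_t$ be the centered average of PRV $t$. Let $Y_s$ be the centered average of the endpoint $t_\ell$ of the path of $s$, weighted by $\chi_{s,\ell}$. We compute the coefficients of the global noise terms in these statistics by expanding the product in Eq. (11).

Along the walk, the signs $\chi_{s,i}$ with $i\ge1$ are independent and uniform, as they are different coordinates of uniformly drawn sign vectors. A term of the expansion survives only if each of these signs occurs an even number of times. The summand $(s,i)$ contributes the signs $(s,i-1)$ and $(s,i)$. For $m_t$, no summand can therefore be chosen: among those chosen for one $s$, the one with the largest $i$ would leave a sign unmatched. For $Y_s$, the weight $\chi_{s,\ell}$ forces the summands $(s,\ell),(s,\ell-1),\dots,(s,1)$ in turn, and no others can be chosen. With Lemma 3, we obtain
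$$m_t=\bar X_t+\text{error},\qquad Y_s=\Big(\frac\varepsilon M\Big)^{\ell}\Big(\prod_{i=1}^\ell\alpha_{t_{i-1}t_i}\Big)\bar X_s+\text{error}.$$
The errors depend only on local noise and have variance $O(1/n)$. The statistics $m_t$ for $t\in E$ and $Y_s$ for $s\in B$ are functions of the evidence. After rescaling, insert them into the best linear predictor of $\bar X_q$ from $\bar X_E$ and $\bar X_B$. The resulting mean squared error is $V_B+O_\varepsilon(1/n)$, and it bounds $V(\mathcal G)$ from above. □

In the worst case, an arbitrarily small heterogeneity thus has the same effect as observing every exposed PRV. For generic parameters, relevance can be read off the graph. For sets $P,P'$ of PRVs, let $\operatorname{link}(P,P')$ be the largest $k$ such that some $k$ global PRVs are joined to $P$ by $k$ vertex-disjoint directed paths, and are also joined to $P'$ by $k$ vertex-disjoint directed paths. Paths of length zero are allowed. This number is a maximum flow in two copies of the graph joined at the global PRVs.

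**Lemma 4.** *For all $(\alpha,\lambda)$ outside a proper algebraic set, $v$ is relevant if and only if*
$$\operatorname{link}(E\cup\{q\},E\cup\{v\})>\operatorname{link}(E,E).$$

**Proof.** Let $\bar\Sigma$ be the covariance of the limit network. Subtracting the regressions on $\bar X_E$ shows that $v$ is relevant exactly if $\bar\Sigma_{E\cup\{q\},E\cup\{v\}}$ has larger rank than $\bar\Sigma_{EE}$. For sets $P,P'$ of equal size, the Cauchy–Binet formula gives
$$\det\bar\Sigma_{PP'}=\sum_{O}\det(h_{PO})\det(h_{P'O})\prod_{s\in O}\lambda_s,$$
where $O$ runs over the sets of global PRVs of that size. Different $O$ give different monomials in $\lambda$. By the Lindström–Gessel–Viennot lemma, $\det(h_{PO})$ is a nonzero polynomial exactly if $O$ is joined to $P$ by vertex-disjoint paths [20]. So the generic rank of any submatrix $\bar\Sigma_{PP'}$ is $\operatorname{link}(P,P')$. □

### 7.3. Plate networks: a formula for the exponent

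Delete all PRVs that are neither in $E\cup\{q\}$ nor ancestors of this set. This changes neither $V(\mathcal G)$ nor $R(\mathcal G,W_0)$. Let $k$ be the largest number of logvars of a remaining PRV that has a relevant parent, with $k=0$ if there is none.

**Theorem 5.** *Consider a plate network with a global query PRV and all domain sizes equal to $n$. Suppose $h_{ts}\ne0$ whenever there is a directed path from $s$ to $t$, as is the case for generic weights and for positive weights. For additive bounds with any sufficiently small $\gamma>0$,*
$$\min\{1,\varepsilon^*\}=\Theta(n^{-k/2}).$$

**Proof.** We first bound the tolerance from below. Theorem 4(a) gives $R(\mathcal G,W_0)\le V_0+O(\varepsilon)$. If $V_\infty=0$, no PRV is relevant, so $k=0$ and Theorem 4 gives the claim.

Otherwise, let $Z=\bar X_q-\mathbb E[\bar X_q\mid\bar X_E]$. Let $x$ be the ground vector with the value $\operatorname{Cov}(\bar X_t,Z)$ on all of $gr(t)$. It vanishes outside the relevant PRVs, in particular on $E$, and $x_q=V_\infty$. Furthermore, $(Ax)_t=0$ for local $t$ and $(Ax)_t=\operatorname{Cov}(\xi_t,Z)$ for global $t$. Hence,
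$$\|\Lambda^{-1/2}Ax\|^2=V_\infty,\qquad\|\Delta x\|=O(\varepsilon n^{k/2}).$$
Every $u$ that is feasible in Eq. (10) with $\varphi=1$ satisfies $u^\top(A-\Delta)x=\psi^\top x=V_\infty$. The Cauchy–Schwarz inequality gives
$$V(\mathcal G)\ge\frac{V_\infty^2}{\|D^{-1/2}(A-\Delta)x\|^2}\ge V_\infty-O(\varepsilon n^{k/2}).$$
Since $V_0=V_\infty+O(1/n)$, this shows $\varepsilon^*=\Omega(n^{-k/2})$.

For the upper bound, let $k\ge1$, and take an edge $v\to t$ with $v$ relevant and $|\mathbf L_t|=k$. All descendants of $t$ are local, so $t$ has a directed path, possibly of length zero, to some $e\in E$. Let $\chi=\prod_{L\in\mathbf L_t}\chi_L$, with $\chi_L$ as in the proof of Lemma 2. Multiply the weight of the edge from $v$ into each $b\in gr(t)$ by $1+\varepsilon'\chi(b)$, where $\varepsilon'=cn^{-k/2}$ for a constant $c$. This is a $2^{k/2}\varepsilon'$-variant. Since $\chi$ has mean zero, Eq. (11) shows that each centered average is still $\bar X_s$ plus local noise of variance $O(1/n)$.

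For $\mathbf L_s\supseteq\mathbf L_t$, let $Y_s$ be the centered average of $s$ weighted by $\chi$. Average Eq. (2) with these weights. Unperturbed terms from parents that lack a logvar of $\mathbf L_t$ vanish. The $Y_s$ therefore satisfy the structural equations of the subgraph on these PRVs, with noise of variance $O(n^{-k})$ and one extra input at $t$. This input is $\varepsilon'\alpha_{vt}$ times the centered average of $v$ with the weights induced by $\chi^2$, which are bounded and have mean one. Thus,
$$\frac{Y_e}{\varepsilon'\alpha_{vt}h_{et}}=\bar X_v+\text{local noise of variance }O(c^{-2}+1/n).$$
As $v$ is relevant, $\gamma_0=V_\infty-\operatorname{Var}(\bar X_q\mid\bar X_E,\bar X_v)$ is positive. Predicting $q$ from $Y_e$ and the evidence averages gives $V(\mathcal G)\le V_0-\gamma_0+O(c^{-2}+1/n)$. For $\gamma<\gamma_0$ and large $c$ and $n$, this violates the lower error bound. Hence $\varepsilon^*=O(n^{-k/2})$. □

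**Example 2.** The running example is a plate network. In its limit network, the health variable equals $8(\mathit{Eff}_1+\mathit{Eff}_2)$. Given only the health values, $\mathit{Eff}_1$ is exposed and relevant, and $k=1$. For small $\gamma$, the tolerance is $\Theta(n^{-1/2})$, so the variant of Example 1 has the worst possible order. If the intakes $\mathit{Int}_1(P)$ are observed as well, the limit network determines $\mathit{Eff}_1$ and no PRV is relevant. The lifted answer then has additive error $O(\varepsilon+1/n)$ in every $\varepsilon$-variant with $\varepsilon\le1$.

## 8. Complexity analysis

On the ground level, the set of variants has one dimension per ground edge and up to two per ground randvar.

On the lifted level, at most $M2^r$ layers are nonempty. In each of them, $W_0$ and $V_0$ are computed with $O(M^3)$ arithmetic operations. By Lemma 1, each certificate is a solution of a semidefinite feasibility problem with at most $M^2$ variables and one block of order at most $M^2+M+1$ per layer. Choosing $W$ as in Theorem 2 adds at most $M^2$ variables per layer. The domain sizes enter only as numerical coefficients.

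The forms in (5) are nonincreasing in $\varepsilon$, so $\varepsilon_{\rm cert}$ can be located by bisection. When no certificate exists, a solution $G$ of the dual problem in Step 1 of Lemma 2 yields a violating variant with probability at least $1/10$ per trial. This variant is described by $O(M^24^r)$ numbers. Neither the guarantee nor the counterexample requires grounding the network.

## 9. Conclusion and future work

For block queries in parameterized GBNs, the question of whether similar individuals may be treated as identical can itself be answered on the lifted level. A small semidefinite program determines the tolerance up to a factor that is independent of the domain sizes, because two groups per domain already produce the worst case up to that factor. In rational families, the tolerance follows a power law with a computable exponent. For a single query randvar and additive error, the obstruction in averaging networks is a global variable that the heterogeneity reveals and the averages do not.

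Three issues remain open. First, the factor $C$ is numerically large. We do not know its optimal dependence on $M$ and $r$, and we have not measured the actual gap in experiments. The soundness of a certificate does not depend on $C$. Second, our analysis concerns worst-case deviations. Random deviations may be tolerated better, and the counterexamples of Theorem 1, unlike those of Theorem 4, need not preserve the parameter averages. Third, we do not treat query-specific tolerances for evidence without block structure, or models whose edges rename logvars.
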